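\documentclass[twocolumn]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\initr}{\emph{init\_reduce}}
\newcommand{\delr}{\emph{deliver\_reduce}}
\newcommand{\inita}{\emph{init\_allreduce}}
\newcommand{\dela}{\emph{deliver\_allreduce}}

\begin{document}

\title{A short correctness proof for fault-tolerant Reduce with up-correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The processes of a parallel program often need a value that depends on
all of them, such as the sum of their inputs. The collective operation
\emph{reduce} computes this value at one process, the \emph{root}, and
\emph{allreduce} computes it everywhere. The usual implementation of
reduce adds values along a tree. There, one crashed process can cut off
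the inputs of all its descendants.

K\"uttler and H\"artig~\cite{kh} prevent this with an
\emph{up-correction} phase, in which small groups of processes share
their inputs before the tree is used. Their main theorem
\cite[Theorem~4]{kh} says that the algorithm tolerates $f$ crashes at
arbitrary times: it terminates, and its result counts the input of each
non-failed process exactly once and every other input at most once.

This paper gives a simpler proof of that theorem, for the same
algorithm and for all three of its schemes of failure information. The
proof starts from the delivered value and expands it. This value is a
sum with \emph{exactly one term per group}, and each term is the sum of
the inputs of its group, less those of some failed processes. All
claims about the result follow at once. The time at which a process
fails is never examined.

The setting is that of~\cite{kh}: an associative and commutative
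reduction function, a reliable network, and a failure monitor that
confirms crashes. The order of the exchanges inside a group is left open
in~\cite{kh}. It is taken to be ascending here, and any other order
common to the group works as well. Some convention is necessary, since
inconsistent orders can deadlock.

The theorem on allreduce \cite[Theorem~6]{kh} is derived at the end. As
in~\cite{kh}, it assumes a fault-tolerant broadcast and $f+1$ known
processes that cannot fail during the operation.

\section{Related work}

Correction phases were introduced for broadcast, following a hardware
multicast~\cite{multicast}, gossip~\cite{gossip}, or a
tree~\cite{trees}. The algorithms and semantics studied here are due to
K\"uttler and H\"artig~\cite{kh}, and theirs is the only earlier proof
known to the author.

That proof follows individual inputs forward and uses three preparatory
theorems. The first shows that a non-failed input outside the group of
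the root appears at least once, and then at most once, in each subtree
that reports no failure. The second follows failure reports up the
tree, past further failures. The third finds a subtree without
failures. The inputs of failed processes then need a separate case
analysis. It distinguishes whether the process fails before or during
the operation, whether it is grouped with the root, where it and its
group lie relative to the selected subtree, and whether it fails before
a particular message.

Two ingredients are kept from~\cite{kh}: groups run across the subtrees,
and $f$ failures miss one of $f+1$ subtrees. The tracking of inputs and
of failure reports, together with the case analysis, is replaced by the
single identity~\eqref{eq:main}. Two choices make this possible. The
root is given a place in the same table as all other processes, so that
its group is no exception. And the outcome of up-correction is described
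by whom a process has heard from, so that failed and non-failed inputs
are treated together.

The underlying ideas are older. Reliability through several trees with
disjoint paths goes back to Itai and Rodeh~\cite{itai}, and trees with
disjoint sets of inner vertices are used in
SplitStream~\cite{splitstream}. Specifying an aggregate by lower and
upper bounds on its set of contributors is the idea of single-site
validity~\cite{bawa}. Excluding deadlock by a common order is a
standard technique~\cite{havender}. No result of these papers is needed
below.

\section{Failures}
\label{sec:failures}

A process fails by stopping for good, either before the operation
(\emph{pre-operationally}) or during it (\emph{in-operationally}).
Non-failed processes keep taking steps. The network is reliable, and a
send completes without waiting for the receiver, whether or not the
receiver has failed.

A receive from a process $q$ ends either with the message of $q$, or by
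being \emph{aborted} when the failure monitor confirms that $q$ has
failed. The monitor is used as in \cite[Sections~4.2 and~4.5]{kh}:
\begin{enumerate}
\item[(F1)] A receive from $q$ is aborted only if $q$ has failed.
\item[(F2)] At a non-failed process, a receive from $q$ eventually ends
  if $q$ sends the message or fails.
\end{enumerate}

\section{Reduce}

The processes are numbered $0,\dots,n-1$, with $0$ as the root. Process
$p$ has the input $x_p$. The reduction function is associative and
commutative and is written as $+$. Neither inverses nor a neutral
element are needed.

One operation is considered. Its unique id separates its messages from
those of other operations and is omitted from the notation. A process
enters the operation by calling \initr\ and leaves it by calling \delr.

\subsection{Semantics}

The five requirements of \cite[Section~4.1]{kh} are the following.
\begin{enumerate}
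\item[(R1)] The root delivers only after every non-failed process has
  called \initr.
\item[(R2)] No process delivers twice.
\item[(R3)] The result delivered by the root contains the input of each
  non-failed process exactly once.
\item[(R4)] It contains the input of each failed process exactly once
  or not at all.
\item[(R5)] If every non-failed process calls \initr, then every
  non-failed process eventually delivers.
\end{enumerate}

\subsection{Up-Correction}
\label{sec:up}

Write the numbers $1,2,\dots,n-1,0$, in this order, row by row into a
table with $f+1$ columns (Figure~\ref{fig:table}). The rows are the
\emph{up-correction groups}, and $G_p$ denotes the row of $p$. These are
the groups of~\cite{kh}. A root that has no group there is alone in its
row here, and exchanges nothing in either description.

\begin{figure}[ht]
\[
\begin{array}{|c|c|c|}
\hline
1&2&3\\ \hline
4&5&6\\ \hline
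7&0& \\ \hline
\end{array}
\quad
\begin{array}{ll}
T_1=\{1,4,7\} & S_1=\{1,4,7\}\\
T_2=\{2,5\}   & S_2=\{2,5,0\}\\
T_3=\{3,6\}   & S_3=\{3,6,0\}
\end{array}
\]
\caption{The table for $n=8$ and $f=2$. The subtrees $T_k$ come from the
columns. Each set $S_k$, used in the proof, has one member in every
row.}
\label{fig:table}
\end{figure}

In up-correction, $p$ goes through the other members $q$ of its row in
ascending order. For each, it sends $x_p$ to $q$ and then receives from
$q$. It adds the inputs that arrive to its own. Let $H_p\subseteq G_p$
consist of $p$ and the processes whose input it received. The phase
thus leaves $p$ with the value
\[
  v_p=\sum_{q\in H_p}x_q .
\]

The order cannot be left to the individual processes. If, in the row
$\{1,2,3\}$, process $1$ starts with $2$, process $2$ with $3$, and
process $3$ with $1$, then all three wait forever. The proof uses only
the following consequence of the ascending order, and only for~(R5).
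\begin{enumerate}
\item[(O)] A process that waits for $q$ has already sent to all other
  members of its row with number at most~$q$.
\end{enumerate}
This also holds if all sends are issued first. For any other common
order, positions in that order take the place of process numbers in (O)
and in the argument that uses it.

\subsection{Algorithm}
\label{sec:alg}

For $k=1,\dots,f+1$, let $T_k$ be column $k$ without the root. The root
has $f+1$ children, so $n\ge f+2$, and their subtrees have the vertex
sets $T_1,\dots,T_{f+1}$. The shape of each subtree is arbitrary. This
is the I($f$)-tree of~\cite{kh} with the numbering used there, in which
$p\ne0$ lies in subtree $k$ when $p\equiv k\pmod{f+1}$.

A message of the tree phase carries a value and failure information. It
is called \emph{clean} if this information indicates no failure in the
subtree. Algorithm~\ref{alg:reduce} collects Algorithms~1--4
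of~\cite{kh}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\initr\;
compute $v_p$ by up-correction\;
\eIf{$p\neq0$}{
  receive from each child\;
  send to the parent the sum of $v_p$ and the values received, with
  failure information\;
  \delr\;
}{
  receive from the children until a clean message arrives; raise an
  error if all receives end without one\;
  let $w$ be its value and $T_k$ its subtree\;
  \eIf{$T_k$ meets the row of the root}{
    \delr\ with result $w$\;
  }{
    \delr\ with result $w+v_0$\;
  }
}
\caption{Reduce at process $p$}
\label{alg:reduce}
\end{algorithm}

As an example, take Figure~\ref{fig:table} with $x_p=p$. Let process $4$
fail after its input has reached $5$, but before sending it to $6$. The
message from $T_1$ is not clean. Accepting $T_2$ gives
$v_2+v_5+v_0=6+15+7$, and accepting $T_3$ gives $v_3+v_6+v_0=6+11+7$.
The two results differ by $x_4$, and the semantics allow both.

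\subsection{Failure information}
\label{sec:info}

Only one property of the failure information is needed.
\begin{enumerate}
\item[(C)] The message of $p$ to its parent is clean if and only if $p$
  received a clean message from each of its children.
\end{enumerate}

All three schemes of \cite[Section~4.4]{kh} have it. Two of them carry a
bit, with or without a counter. The bit is set when a receive from a
child is aborted or returns a set bit, which is~(C). In the remaining
scheme, $p$ lists the processes from which its receives were aborted and
appends the lists of its children. A message from $p\in T_k$ is clean if
its list names no member of $T_k$. The up-correction partners of $p$ lie
outside $T_k$ and its children lie inside, so (C) holds again.

\subsection{Properties}

\begin{theorem}[{\cite[Theorem~4]{kh}}]
\label{thm:reduce}
In the model of Section~\ref{sec:failures}, let at most $f$ processes
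fail, pre-operationally or in-operationally. The root may be one of
them. Then reduce, as described in
Sections~\ref{sec:up}--\ref{sec:info}, satisfies (R1)--(R5).
\end{theorem}

\begin{proof}
Delivering ends the algorithm, which gives~(R2).

\emph{(R1), (R3), and (R4).} Let the root deliver $y$ after accepting
the value $w$ from $T_k$. By (C) and induction on the height of the
sender, a clean message carries the sum of the values $v_p$ over the
whole subtree of its sender, all computed before it was sent. Hence
$w=\sum_{p\in T_k}v_p$.

Let $S_k$ be $T_k$, with the root added if $T_k$ misses the last row.
All other rows are full, so $S_k$ has exactly one member in every row.
The root is added to $S_k$ exactly when it adds $v_0$ to $w$. Therefore
\begin{equation}
\label{eq:main}
  y=\sum_{p\in S_k}v_p
   =\sum_{p\in S_k}\,\sum_{q\in H_p}x_q .
\end{equation}
Every process $q$ lies in $G_p$ for exactly one $p\in S_k$. If
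$q\in H_p$, then $q$ has called \initr, and $x_q$ occurs exactly once
in~\eqref{eq:main}. Otherwise $x_q$ does not occur, and $q$ has failed
by (F1), because $p$ aborted its receive from $q$. This proves all three
properties.

\emph{(R5).} Suppose that a non-failed $p$ waits forever for $q$ in
up-correction, and choose such a pair with $p+q$ minimal. By (F2), $q$
never fails and never sends to $p$. Since $q$ does enter the operation,
it must itself wait forever for some $r$ in up-correction, and $r<p$
by~(O). Then $q+r<p+q$, a contradiction. So all non-failed processes
reach the tree phase.

By induction on the height, each non-failed $p\ne0$ sends to its parent
and delivers: each of its children sends or fails, so its receives end
by~(F2). One of the $f+1$ disjoint sets $T_k$ contains no failed
process. No receive from a member of this set is aborted, by (F1), so
all its members send clean messages, by~(C). A non-failed root
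therefore obtains a clean message and delivers.
\end{proof}

The bound on the number of failures was used only to provide the root
with a clean message. With more failures the root may raise its error,
but (R1)--(R4) still hold.

\section{Allreduce}

In allreduce every process obtains the result. A process enters the
operation by calling \inita\ and leaves it by calling \dela.

\subsection{Semantics}

The requirements of \cite[Section~5.1]{kh} are the following.
\begin{enumerate}
\item[(A1)] A process delivers only after every non-failed process has
  called \inita.
\item[(A2)] No process delivers twice.
\item[(A3)] If every non-failed process calls \inita, then every
  non-failed process eventually delivers.
\item[(A4)] Each delivered result contains the inputs of all non-failed
  processes.
\item[(A5)] The results at non-failed processes agree on whether they
  contain the input of any given failed process.
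\end{enumerate}

\subsection{Description}
\label{sec:allreduce}

As in~\cite{kh}, all processes know a list of $f+1$ \emph{candidates}
that can fail only pre-operationally. They try these in order, one per
round. A round consists of a reduce to the candidate, followed by a
broadcast of its result. If the broadcast returns a value, the process
delivers it and stops. Otherwise it starts the next round.

Broadcast is a given component, here as in~\cite{kh}. For a root that
does not fail in-operationally, the following is assumed of it.
\begin{enumerate}
\item[(B1)] If all non-failed processes call it, all their calls return.
\item[(B2)] A call returns either the value that the root has passed to
  the broadcast, or an error. It returns an error only if the root has
  failed.
\end{enumerate}

\subsection{Properties}

\begin{theorem}[{cf.~\cite[Theorem~6]{kh}}]
Under the assumptions of Theorem~\ref{thm:reduce}, and with candidates
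and a broadcast as in Section~\ref{sec:allreduce}, allreduce satisfies
(A1)--(A5).
\end{theorem}

\begin{proof}
Let $r$ be the first non-failed candidate, which exists because there
are $f+1$ candidates. The earlier ones failed pre-operationally and pass
no value to their broadcasts. By (B2), these broadcasts can return only
errors, and the broadcast of $r$ can return only the result $y$ of the
reduce to $r$. So a process that delivers does so once, with the value
$y$, after $r$ has obtained it. Together with (R1), (R3), and (R4), this
gives (A1), (A2), (A4), and (A5). If all non-failed processes enter a
round, they all complete it, by (R5) and (B1). Applied to each round up
to that of $r$, this gives~(A3).
\end{proof}

\end{document}
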